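\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbf E}

\title{Search and Rescue with negatively associated risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a Search and Rescue game, Searcher visits locations until she finds Hider or one of her searches fails. Brethouwer and Fokkink introduced correlated failures and singled out negative correlation as the difficult case. We show that for every negatively associated distribution, given by an oracle, the game can be solved within a factor $1+\eps$ in polynomial time for each fixed $\eps>0$. This holds for their chained game on an arbitrary poset and for the unordered and multi-stage games. The time cannot be polynomial in $1/\eps$ unless $\mathrm{P}=\mathrm{NP}$, and their backjumping conjecture is false. For positively associated distributions, no polynomial-time algorithm finds strategies for both players within any constant factor, assuming the Exponential Time Hypothesis.
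\end{abstract}
\maketitle

\section{Introduction}

In a search-and-rescue game (SR game) Hider picks an element of a finite set $X$ of locations, and Searcher inspects locations one after the other. Each location $x$ carries a Bernoulli random variable $\beta_x$, and the operation ends in failure as soon as Searcher inspects a location with $\beta_x=0$. Both players know the joint distribution of these variables. Searcher maximizes the probability that she rescues Hider, and Hider minimizes it.

The game is due to Lidbetter~\cite{lidbetter}, who solved it for independent variables on a set without structure and on a tree. His solution on a set also covers payoffs that satisfy a special indexability identity. Later work treats cycles~\cite{cycle}, weighted locations~\cite{polymatroid} and quiz shows~\cite{quiz}. Searcher's best response is known in scheduling as the problem of sequencing unreliable jobs. For independent failures on one machine it is solved by an index rule~\cite{agnetis}.

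Brethouwer and Fokkink~\cite{BF} put an order on $X$ and allowed the variables to be dependent. For independent variables they solved the game in which Searcher has to follow a chain of a poset. They also recognized Lidbetter's game on a tree as a game with positively correlated leaves. For negative correlation, which they suggest may be more realistic, they obtained bounds on the value and solved some special cases. The game remained open even for tree-structured distributions on an unordered set, where they conjectured that optimal play involves a so-called backjumping search.

Two examples show how the two signs arise. Suppose first that there are several hostile patrols. Patrol $j$ lies in wait at one location, drawn independently from a distribution $\pi_j$, and a search fails if it meets a patrol. All searches in a set $S$ succeed with probability
\[
\prod_j\bigl(1-\pi_j(S)\bigr).
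\]
Every success makes the remaining locations more dangerous. These variables are \emph{negatively associated}~\cite{DR}. The supports of the $\pi_j$ may overlap in any way, so there need not be an underlying tree. Now suppose instead that there are several possible storms, which occur independently, and that each storm wrecks all searches in its own region. Every success makes the remaining locations safer, and the variables are \emph{positively associated}.

Can the game be solved if we know only the sign of the dependence? The results on trees suggest that the positive sign is the easy one. We show that in general it is the other way around.

Our main result is Theorem~\ref{thm:main}. For every fixed $\eps>0$ and \emph{every} negatively associated distribution, strategies for both players that are optimal within a factor $1+\eps$ can be computed in polynomial time. The algorithm only asks for the probabilities that given sets of searches succeed. It applies to the chained game on any poset, to the unordered game and to the multi-stage game of~\cite{BF}. Besides the patrols, it covers sampling without replacement, determinantal and strongly Rayleigh distributions~\cite{BBL}, and all the distributions of the backjumping conjecture. As far as we know, no approximation scheme was available even for the last of these classes.

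Three further results delimit the theorem. The backjumping conjecture fails on five locations (Theorem~\ref{thm:jump}). Under negative association the exact value is NP-hard, and there is no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:np}). Finally, assuming the Exponential Time Hypothesis, strategies for both players within a constant factor cannot be found in polynomial time for the storms, even if each location is exposed to only two of them (Theorem~\ref{thm:positive}).

The proof of the main theorem rests on two observations. On a set of bounded total risk, the success probability of a subset is almost determined by a bounded number of additive statistics. This is in the spirit of the weak regularity lemma of Frieze and Kannan~\cite{FK} and the low-complexity gradients of Chatterjee and Dembo~\cite{CD}. Outside such a set there is little room for negative correlation, because variances are non-negative. We exploit this by collecting many searches that are disjoint outside a core, much as in the sunflower lemma~\cite{ER}, and splicing them together. The step from best responses to strategies uses multiplicative weights in the manner of~\cite{GK,young}. Best-response oracles were applied to search games in~\cite{HLP}.

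Section~2 fixes the terminology and collects the inequalities that we need. Section~3 contains the approximation scheme. Section~4 deals with backjumping and exact solutions, and Section~5 with positive association.

\section{Definitions and notation}

The set $X$ has $n$ elements and carries a \emph{preorder} $\preceq$, i.e., a reflexive and transitive relation. Two locations are \emph{equivalent} if $x\preceq x'\preceq x$. We write $x\prec x'$ if $x\preceq x'$ and the two are not equivalent. A \emph{search} is a sequence $\sigma$ of distinct locations $x_1\preceq x_2\preceq\cdots\preceq x_k$. Every subsequence of a search is a search. One may think of a Searcher who walks on a directed graph and is free to pass a vertex without searching it.

This covers several games from~\cite{BF} at once. If $\preceq$ is a partial order, we have the chained game, or CSR game. If all locations are equivalent, then any sequence is allowed and we have the \emph{unordered game}. If any two locations are comparable, we have the multi-stage game, with the equivalence classes as stages.

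Let $Pr(S)$ be the probability that $\beta_x=1$ for all $x\in S$, and let $Q(S)$ be the probability that $\beta_x=0$ for all $x\in S$. Searcher's payoff is
\[
\Pi(\sigma,x_i)=Pr(\{x_1,\ldots,x_i\}),
\]
and it is zero if Hider's location does not occur in $\sigma$. For weights $y_x\geq 0$ we put $\Pi(\sigma,y)=\sum_x y_x\Pi(\sigma,x)$. The value of the game is $V(X)$. We assume that $p_x=Pr(\{x\})>0$ and write
\[
q_x=1-p_x,\qquad r_x=-\ln p_x .
\]
We call $r_x$ the \emph{risk} of $x$. Note that $q_x\leq r_x$. For any function on $X$, such as $q$, $r$ or $y$, we write $q(S)$, $r(S)$ or $y(S)$ for its sum over $S$.

\begin{definition}
An \emph{$\alpha$-solution} is a pair of explicitly listed mixed strategies with the following property. If $v$ is the payoff that Searcher's strategy guarantees, then no search has payoff more than $\alpha v$ against Hider's strategy.
\end{definition}

In particular $v\leq V(X)\leq\alpha v$. Our algorithms are given the preorder and an oracle that returns the rational number $Pr(S)$ for any $S$. Polynomial time means polynomial in $n$ and in the length of the oracle's answers. We use logarithms, powers and the diagonalization of symmetric matrices. Polynomially many digits suffice for these, and we ignore the rounding.

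\begin{definition}
The variables $\beta_x$ are \emph{negatively associated} if $\mathrm{Cov}(\phi,\psi)\leq 0$ whenever $\phi$ and $\psi$ are non-decreasing functions of disjoint sets of these variables.
\end{definition}

The same inequality then holds for two non-increasing functions. Subfamilies of a negatively associated family are negatively associated, and so are unions of independent negatively associated families~\cite{JP}. In~\cite{BF} a distribution is called negatively correlated if the inequality holds for products of the $\beta_x$, which asks less.

The \emph{conflict} between distinct locations is
\[
c(x,x')=-\mathrm{Cov}(\beta_x,\beta_{x'})=q_xq_{x'}-Q(\{x,x'\}).
\]
We put $c(x,x)=0$, and $c(A,B)$ is the sum of $c(x,x')$ over $x\in A$ and $x'\in B$. For $a\in\mathbb R^X$ we put $\|a\|^2=\sum_xq_xa_x^2$. Part (b) of the next lemma is a case of Newman's covariance inequality~\cite{newman}.

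\begin{lemma}\label{lem:na}
Suppose that the distribution is negatively associated and that $A,B\subset X$ are disjoint.
\begin{enumerate}
\item[(a)] $Pr(A\cup B)\leq Pr(A)Pr(B)$ and $Q(A)\leq\prod_{x\in A}q_x$. Hence $Pr(A)\leq e^{-r(A)}$ and $0\leq c(x,x')\leq q_xq_{x'}$.
\item[(b)] $0\leq Pr(A)e^{-r(B)}-Pr(A\cup B)\leq c(B,A\cup B)$.
\item[(c)] $\sum_{x,x'}a_xb_{x'}c(x,x')\leq\|a\|\,\|b\|$ for all $a,b\in\mathbb R^X$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply the definition to products of the $\beta_x$ and to products of the $1-\beta_x$. The lower bound in (b) follows from (a). The function $\sum_{x\in A}\beta_x-\prod_{x\in A}\beta_x$ is non-decreasing, so its covariance with $\beta_{x'}$ is at most zero for $x'\notin A$. This says that
\[
Pr(A)p_{x'}-Pr(A\cup\{x'\})\leq c(\{x'\},A).
\]
The upper bound in (b) follows by adding the elements of $B$ one at a time.

Let $C$ be the matrix of conflicts. Its entries are non-negative, and so is the variance of $\sum_x|a_x|\beta_x$. Therefore $|a^TCa|\leq\|a\|^2$ for every $a$. Applying this to $a+b$ and $a-b$ gives $2a^TCb\leq\|a\|^2+\|b\|^2$. Now replace $a,b$ by $\lambda a,b/\lambda$ and optimize over $\lambda>0$.
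\end{proof}

\section{Negatively associated Search and Rescue}

Throughout this section the distribution is negatively associated.

\medbreak
\textbf{Sets of bounded risk.}
A set $U$ with bounded $q(U)$ can contain very many locations. We show that a bounded number of additive statistics is nevertheless enough to describe its subsets.

\begin{lemma}\label{lem:sig}
For all constants $H,\eta>0$ there are a constant $d$ and a polynomial-time algorithm that does the following. Given $U\subset X$ with $q(U)\leq H$, it computes a map $s\colon U\to\mathbb Z^d$ with entries of absolute value at most $nd$, such that for $A,B\subset U$
\[
s(A)=s(B)\quad\text{implies}\quad |Pr(A)-Pr(B)|\leq\eta .
\]
\end{lemma}

\begin{proof}
Locations with $q_x=0$ do not affect any success probability. We give them $s(x)=0$ and remove them from $U$. By inclusion and exclusion, the polynomial
\[
F(\xi)=\sum_{T\subset U}(-1)^{|T|}Q(T)\prod_{x\in T}\xi_x
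\]
satisfies $F(1_A)=Pr(A)$. Put $\zeta=1_A-1_B$ and differentiate $F$ along the segment from $1_B$ to $1_A$, which lies in the unit cube. This gives
\begin{equation}\label{eq:grad}
|Pr(A)-Pr(B)|\leq\sum_{T\subset U}\Bigl|\sum_{x\in U\setminus T}\zeta_x\,Q(T\cup\{x\})\Bigr| .
\end{equation}
Write $q^T=\prod_{x\in T}q_x$. By Lemma~\ref{lem:na}(a) the term of $T$ is at most $Hq^T$. The sum of $q^T$ over all sets of size $j$ is at most $H^j/j!$. We can therefore choose a constant $k$ such that the terms with $|T|>k$ add up to at most $\eta/2$.

Let $M$ be the matrix with a row for each $T\subset U$ of size at most $k$ and a column for each $x\in U$, with entries
\[
M_{T,x}=\frac{Q(T\cup\{x\})}{\sqrt{q^Tq_x}}\quad\text{if }x\notin T,\qquad M_{T,x}=0\quad\text{if }x\in T .
\]
It has polynomial size, and each entry is found from at most $2^{k+1}$ oracle calls by inclusion and exclusion. Since $M_{T,x}^2\leq q^Tq_x$, the squares of its entries add up to at most $He^H$. Put $w_x=\sqrt{q_x}\,\zeta_x$, so that its Euclidean norm satisfies $|w|^2\leq H$. By the Cauchy--Schwarz inequality the remaining terms of \eqref{eq:grad} add up to
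\[
\sum_{|T|\leq k}\sqrt{q^T}\,|(Mw)_T|\leq e^{H/2}|Mw| .
\]

Let $v_1,v_2,\ldots$ be an orthonormal basis of right singular vectors of $M$, with squared singular values $\lambda_1\geq\lambda_2\geq\cdots$. Their sum is at most $He^H$, and so $\lambda_i\leq He^H/d$ for $i>d$. For $i\leq d$ define
\[
s(x)_i=\bigl\lfloor nd\sqrt{q_x}\,v_i(x)\bigr\rfloor ,
\]
where $v_i=0$ if $i>|U|$. If $s(A)=s(B)$, then $|\langle v_i,w\rangle|\leq 1/d$ for all $i\leq d$. Hence
\[
|Mw|^2=\sum_i\lambda_i\langle v_i,w\rangle^2\leq He^H\Bigl(\frac1{d^2}+\frac Hd\Bigr).
\]
For a sufficiently large constant $d$ we get $e^{H/2}|Mw|\leq\eta/2$.
\end{proof}

\textbf{The best response.}
Fix $0<\eps<1/10$ and put $\mu=2+\ln(1/\eps)$. Let $y\geq0$ be a non-zero vector of weights and let $\opt$ be the maximum of $\Pi(\sigma,y)$ over all searches.

We say that a search is \emph{short} if the set $A$ of all its locations except the last one has $Pr(A)\geq\eps$. A subsequence of a short search is short. In a short search every location of $A$ has payoff at least $\eps$. Together with Lemma~\ref{lem:na}(a) this gives
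\begin{equation}\label{eq:short}
y(A)\leq\opt/\eps,\qquad r(A)\leq\ln(1/\eps).
\end{equation}
Any search $\sigma$ can be made short at a loss of at most $\eps\cdot\opt$. Simply stop after the first location whose payoff is below $\eps$, if there is one. The discarded part $\tau$ is itself a search, and $\Pi(\sigma,x)\leq\eps\,\Pi(\tau,x)$ for every $x$ in $\tau$ by Lemma~\ref{lem:na}(a).

The next lemma has an extra hypothesis on locations with a very small success probability. We remove it when we turn to the game.

\begin{lemma}\label{lem:br}
Fix $0<\rho<1$. Suppose that each $\beta_x$ with $p_x<\rho$ is independent of the family of all other variables. Then a short search $\sigma$ with $\Pi(\sigma,y)\geq(1-5\eps)\opt$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Scale $y$ so that $\max_xp_xy_x=1$. Then $\opt\geq1$. We use the constants
\[
\eta=\frac{\eps^2\rho}7,\qquad\delta=\frac{\eta}{4\mu},\qquad
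m=\Bigl\lceil\frac{4\mu^2}{\eta^2}\Bigr\rceil,\qquad R=\Bigl\lceil\frac1{\eps^{2}}\Bigr\rceil .
\]
Let $\sigma^*$ be a short search with payoff at least $(1-\eps)\opt$. The algorithm makes a constant number of guesses about $\sigma^*$, each from a set of polynomial size. It tries all possibilities, abandons a branch if one of its steps cannot be carried out, and keeps the best search that it finds. So we only need to analyze the branch in which every guess is correct.

\smallskip
\emph{Checkpoints.} Mark the first and the last location of $\sigma^*$. Also mark each location at which the integer part of the accumulated risk divided by $\delta$ increases. Finally, in each equivalence class that contains a marked location, mark the first and the last location of $\sigma^*$ in that class. We call the marked locations $z_0,\ldots,z_J$ the checkpoints. By \eqref{eq:short} there are at most $3(2+\mu/\delta)$ of them, and we guess them.

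Let $B^*_j$ be the set of locations that $\sigma^*$ visits between $z_{j-1}$ and $z_j$. Then $r(B_j^*)\leq\delta$. We say that gap $j$ is \emph{flat} if $z_{j-1}$ and $z_j$ are equivalent, and \emph{steep} otherwise. Let $X_j$ consist of the locations $x$ with $r_x\leq\delta$ that are not checkpoints and that
\begin{itemize}
\item are equivalent to $z_j$, if the gap is flat;
\item satisfy $z_{j-1}\prec x\prec z_j$, if the gap is steep.
\end{itemize}
Equivalent locations are consecutive in a search, so the last marking step ensures that $B_j^*\subset X_j$. If gap $j$ is steep, then $X_j$ is disjoint from all other $X_{j'}$.

A \emph{filling} is a tuple of disjoint sets $B_j\subset X_j$, for $1\leq j\leq J$, such that any two elements of the same $B_j$ are comparable. Sorting each $B_j$ turns a filling into a search $z_0,B_1,z_1,\ldots,B_J,z_J$.

\smallskip
\emph{Profiles.} Put $H=3(2+\mu/\delta)+Rm\mu$. Let $U$ be a set that contains the checkpoints and has $q(U)\leq H$, and let $s$ be the map from Lemma~\ref{lem:sig}. For $x\in\bigcup_jX_j$ put
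\[
\bar y_x=\lfloor ny_x/\eps\rfloor,\qquad\bar r_x=\lceil nr_x/\delta\rceil .
\]
These integers are $O(n)$, since $r_x\leq\delta$ and $y_x\leq1/p_x\leq2$. The \emph{profile} of $B\subset X_j$ is the vector
\[
\bigl(s(B\cap U),\ \bar y(B\cap U),\ \bar r(B\cap U),\ \bar y(B\setminus U),\ \bar r(B\setminus U)\bigr).
\]
It is additive and takes only polynomially many values.

Given a set $W$ and a profile for each gap, we can find a filling that avoids $W$ and has these profiles, if one exists. List the locations so that $x$ comes before $x'$ whenever $x\prec x'$. Go through the list and either skip a location or assign it to one gap. For each gap it suffices to remember its current profile and the last location assigned to it. This is a dynamic program with polynomially many states.

\smallskip
\emph{Growing a core.} We perform $R$ rounds. In the first round $U$ is the set of checkpoints. A round computes $s$ for the current $U$ and then builds $m$ fillings $B^1,\ldots,B^m$ in turn. Let $W^i$ be the set of locations outside $U$ that are used by $B^1,\ldots,B^{i-1}$. We guess the profiles of the sets $B_j^*\setminus W^i$ and let $B^i$ be a filling with these profiles that avoids $W^i$. Such a filling exists, since the sets $B^*_j\setminus W^i$ form one. At the end of the round we add $W=W^{m+1}$ to $U$.

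By construction the fillings of one round are pairwise disjoint outside $U$. Moreover, if a set $B_j$ has the profile of $B_j^*\setminus W^i$ for some $i$, then
\begin{equation}\label{eq:profile}
\begin{aligned}
s(B_j\cap U)&=s(B_j^*\cap U), &\qquad r(B_j\setminus U)&\leq r(B_j^*\setminus U)+\delta|B_j^*|/n,\\
r(B_j)&\leq r(B_j^*)+\delta|B_j^*|/n, & y(B_j)&\geq y(B_j^*\setminus W)-\eps|B_j^*|/n .
\end{aligned}
\end{equation}
In particular each filling has total risk at most $\mu$, and so $q(U)\leq H$ in every round.

The sets $W$ of different rounds are disjoint. By \eqref{eq:short} there is a round in which
\begin{equation}\label{eq:round}
\sum_jy(B_j^*\cap W)\leq\frac{\opt}{\eps R}\leq\eps\cdot\opt .
\end{equation}
We guess this round. From now on $U$ is the core at its start, and $s$, $W$ and the $B^i$ are those of this round.

\smallskip
\emph{Splicing.} Choose $i_1,\ldots,i_J$ independently and uniformly from $\{1,\ldots,m\}$ and put
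\[
B_j=\begin{cases}B_j^{i_j}&\text{if gap $j$ is steep,}\\[2pt]
(B_j^1\cap U)\cup(B_j^{i_j}\setminus U)&\text{if gap $j$ is flat.}\end{cases}
\]
This is a filling. Indeed, each flat $B_j$ lies in a single equivalence class, and only flat gaps could overlap. Their parts inside $U$ come from one filling. Their parts outside $U$ come from the same filling or from fillings that are disjoint outside $U$. The first three entries of the profile of $B_j^i$ do not depend on $i$, because $W^i\cap U=\emptyset$. Hence $B_j$ has the profile of $B_j^{i_j}$, and \eqref{eq:profile} applies.

Let $Z$ be the set of all locations of the spliced search. By \eqref{eq:short} and \eqref{eq:profile} we have $q(B_j)\leq2\delta$ and $q(Z)\leq\ln(1/\eps)+\delta+1\leq\mu$. We bound the expectation of $c(Z\setminus U,Z)$. By Lemma~\ref{lem:na}(a), pairs within the same gap contribute at most $\sum_jq(B_j)^2\leq2\delta\mu$.

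For the other pairs, let $a_x$ be the probability that $x\in Z\setminus U$ and let $b_x$ be the probability that $x\in Z$. Different gaps are filled independently and the checkpoints are fixed. So these pairs contribute at most $\sum_{x,x'}a_xb_{x'}c(x,x')$ in expectation. A location outside $U$ belongs to at most one of the sets $B^i_j$, and therefore $a_x\leq1/m$. It follows that $\|a\|^2\leq\mu/m$ and $\|b\|^2\leq\mu$. By Lemma~\ref{lem:na}(c)
\[
\E\,c(Z\setminus U,Z)\leq2\delta\mu+\frac{\mu}{\sqrt m}\leq\eta .
\]
We guess indices $i_1,\ldots,i_J$ for which $c(Z\setminus U,Z)\leq\eta$, and let $\sigma$ be the resulting search.

\smallskip
\emph{The payoff.} Cut $\sigma$ and $\sigma^*$ at the same checkpoint, either both just before it or both just after it. Let $S$ and $S^*$ be the sets of locations before the cut. By \eqref{eq:profile} we have $s(S\cap U)=s(S^*\cap U)$ and $r(S\setminus U)\leq r(S^*\setminus U)+\delta$. Lemma~\ref{lem:na}(b) and Lemma~\ref{lem:sig} give
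\begin{equation}\label{eq:prefix}
\begin{aligned}
Pr(S)&\geq Pr(S\cap U)\,e^{-r(S\setminus U)}-\eta\\
&\geq Pr(S^*\cap U)\,e^{-r(S^*\setminus U)}-2\eta-\delta\ \geq\ Pr(S^*)-3\eta .
\end{aligned}
\end{equation}
So the payoff at each checkpoint drops by at most $3\eta$. Now take the cut just before $z_j$. Under $\sigma$ each location of $B_j$ has payoff at least $Pr(S)$. Under $\sigma^*$ each location of $B_j^*$ has payoff at most $Pr(S^*)+q(B_j^*)\leq Pr(S)+4\eta$. By \eqref{eq:profile} and \eqref{eq:round}, the amounts by which $y(B_j)$ falls short of $y(B_j^*)$ add up to at most $2\eps\cdot\opt$. Using \eqref{eq:short}, the total loss on all locations except $z_J$ is at most
\[
(2\eps+4\eta/\eps)\,\opt .
\]
If $p_{z_J}\geq\rho$, then $y_{z_J}\leq1/\rho$ and the loss at $z_J$ is at most $3\eta/\rho$. If $p_{z_J}<\rho$, then $z_J$ is independent of the other locations. We apply \eqref{eq:prefix} just before $z_J$ and find a loss of at most $3\eta\,p_{z_J}y_{z_J}\leq3\eta$.

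Since $4\eta/\eps+3\eta/\rho\leq\eps$, we conclude that $\Pi(\sigma,y)\geq(1-4\eps)\opt$. The best search over all branches is at least as good, and making it short costs at most $\eps\cdot\opt$.
\end{proof}

In scheduling terms, Lemma~\ref{lem:br} gives an approximation scheme for sequencing unreliable jobs with negatively associated failures on one machine, provided that the success probabilities are bounded away from zero.

\medbreak
\textbf{The game.}
A success at a location with tiny $p_x$ is a rare event, and conditioning on it can change the other probabilities a great deal. This is why Lemma~\ref{lem:br} has its extra hypothesis. In the game the effect averages out, provided that Searcher does not search any location much more often than she needs to.

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$ there is a deterministic polynomial-time algorithm that computes a $(1+\eps)$-solution of the SR game on any preordered set with any negatively associated distribution, given by an oracle for $Pr$. In particular, this holds for the CSR game on any poset, for the multi-stage game and for the unordered game.
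\end{theorem}

\begin{proof}
It suffices to find a $(1+O(\eps))$-solution for $\eps<1/10$. Put $K=2/\eps$ and choose a constant $0<\rho\leq\eps$ such that
\begin{equation}\label{eq:rho}
K\sqrt p\,\bigl(\ln(1/p)+\mu\bigr)\leq\eps\quad\text{for all }0<p<\rho .
\end{equation}
Call a location \emph{rare} if $p_x<\rho$. Replace the variables of the rare locations by independent variables with the same means. The modified distribution is negatively associated and satisfies the hypothesis of Lemma~\ref{lem:br}. Its probabilities are easily computed from the oracle. Its payoff $\widetilde\Pi$ satisfies $\widetilde\Pi\geq\Pi$ by Lemma~\ref{lem:na}(a). We first solve the modified game, and the word short refers to that game.

\smallskip
\emph{Multiplicative weights.} Put $N=\lceil(1+\ln n)/\eps^2\rceil$. Each location has a score $u_x$, initially zero, and is \emph{active} as long as $u_x<N$. While there are active locations we repeat the following step. Put $y_x=(1-\eps)^{u_x}$ if $x$ is active and $y_x=0$ otherwise. Apply Lemma~\ref{lem:br} to $y$ and delete the inactive locations from the resulting search. This keeps it short and does not decrease its payoff against $y$. If this is step $t$, call the search $\sigma_t$ and put
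\[
v_t=\frac{\widetilde\Pi(\sigma_t,y)}{y(X)},\qquad\lambda_t=\frac1{\max_x\widetilde\Pi(\sigma_t,x)} .
\]
Then add $\lambda_t\widetilde\Pi(\sigma_t,x)$ to each score $u_x$.

A step changes only active scores. It raises each of them by at most one, and one of them by exactly one. So there are at most $nN$ steps, and in the end
\begin{equation}\label{eq:score}
N\leq\sum_t\lambda_t\widetilde\Pi(\sigma_t,x)\leq N+1\quad\text{for all }x\in X .
\end{equation}
Let $\Lambda=\sum_t\lambda_t$ and $v=\min_tv_t$. Searcher's strategy is to play $\sigma_t$ with probability $\lambda_t/\Lambda$. Hider's strategy is $y/y(X)$, taken from a step in which $v_t=v$. It holds every search to at most $v/(1-5\eps)$ in the modified game, and hence also in the original game.

Since $(1-\eps)^a\leq1-\eps a$ for $0\leq a\leq1$, step $t$ multiplies the total weight of the locations that were active at its start by at most $1-\eps\lambda_tv_t$. Therefore $(1-\eps)^{N+1}\leq ne^{-\eps v\Lambda}$. Taking logarithms,
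\[
v\Lambda\leq\frac{\ln n}{\eps}+\frac{N+1}{1-\eps}\leq\frac{1+\eps}{1-\eps}\,N .
\]
So in the modified game Searcher's strategy guarantees $N/\Lambda\geq(1-2\eps)v$.

\smallskip
\emph{The rare locations.} Since $\rho\leq\eps$, a rare location can only be the last one of a short search. Hence $\Pi(\sigma_t,x)=\widetilde\Pi(\sigma_t,x)$ whenever $x$ is not rare. Fix a rare location $h$ and write $p=p_h$. Let $I$ be the set of steps in which $\sigma_t$ ends in $h$. For $t\in I$ let $A_t$ be the set of the other locations of $\sigma_t$, and put
\[
a_x=\frac1N\sum_{t\in I,\ x\in A_t}\lambda_t .
\]
For $t\in I$ we have $\widetilde\Pi(\sigma_t,h)\geq\eps p$, and $\widetilde\Pi(\sigma_t,x)\geq\eps$ for all $x\in A_t$. The upper bound in \eqref{eq:score} now gives $\sum_{t\in I}\lambda_t/N\leq K/p$ and $a_x\leq K$. Since $q(A_t)\leq\mu$, it follows that
\[
\|a\|^2\leq K\sum_xq_xa_x\leq\mu K^2/p .
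\]
Let $Y=\sum_xa_x(1-\beta_x)$, under the original distribution. By Lemma~\ref{lem:na}(b)
\[
D:=\frac1N\sum_{t\in I}\lambda_t\bigl(\widetilde\Pi(\sigma_t,h)-\Pi(\sigma_t,h)\bigr)
\leq\sum_xa_xc(h,x)=p\,\E[\,Y-\E Y\mid\beta_h=1\,].
\]
Put $\theta=\sqrt p/K$, so that $0\leq\theta a_x\leq1$. Expand $e^{\theta Y}=\prod_x\bigl(1+(e^{\theta a_x}-1)(1-\beta_x)\bigr)$ and bound each term by Lemma~\ref{lem:na}(a). This gives
\[
\E\,e^{\theta Y}\leq\prod_x\bigl(1+q_x(e^{\theta a_x}-1)\bigr)\leq\exp\bigl(\theta\,\E Y+\theta^2\|a\|^2\bigr)\leq\exp(\theta\,\E Y+\mu).
\]
By Jensen's inequality for the conditional expectation,
\[
p\,\exp\bigl(\theta\,\E[\,Y-\E Y\mid\beta_h=1\,]\bigr)\leq\E\,e^{\theta(Y-\E Y)}\leq e^\mu .
\]
Hence $D\leq(p/\theta)(\ln(1/p)+\mu)\leq\eps$ by \eqref{eq:rho}.

It follows that in the original game Searcher's strategy guarantees $(1-\eps)N/\Lambda\geq(1-3\eps)v$ at every location, while Hider's strategy holds her to $v/(1-5\eps)$.
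\end{proof}

\section{Backjumping and exact solutions}

Brethouwer and Fokkink describe their completely reducible distributions by \emph{pseudo-Bayesian trees}. Such a tree is a rooted binary tree with leaf set $X$ and a weight $w_v>0$ at each node $v$. For non-empty $S$, the probability $Pr(S)$ is the product of the weights of all nodes on the paths from the root to $S$. The weights of the internal nodes are the \emph{Bayes factors}. If they are at most one, we have Lidbetter's game on a tree. The backjumping conjecture concerns the opposite case.

\begin{corollary}\label{cor:tree}
Theorem~\ref{thm:main} applies to every distribution that is given by a pseudo-Bayesian tree in which all Bayes factors are at least one.
\end{corollary}

\begin{proof}
The subtree at a node $v$, including the weight $w_v$, describes a distribution $P_v$ on the leaves below $v$. For the root this is the given distribution. For any other node it is the conditional distribution given a success at a leaf below the sibling of $v$. We show by induction that $P_v$ is negatively associated. This is trivial for a leaf.

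For an internal node $v$, let $P$ be the product of the distributions of its two children. It is negatively associated. A function that vanishes when all variables are zero is a linear combination of non-empty products of the $\beta_x$. So its expectation under $P_v$ is $w_v$ times its expectation under $P$. Let $\phi$ and $\psi$ be non-decreasing functions of disjoint sets of variables. After subtracting constants they vanish at zero and are non-negative. Then
\[
\E_{P_v}[\phi\psi]=w_v\E_P[\phi\psi]\leq w_v\E_P[\phi]\,\E_P[\psi]\leq w_v^2\E_P[\phi]\,\E_P[\psi]=\E_{P_v}[\phi]\,\E_{P_v}[\psi].\qedhere
\]
\end{proof}

\textbf{Five locations.}
In a \emph{backjumping} search, the first two leaves that are visited below any internal node lie below different children of that node. The conjecture in~\cite{BF} states that if all Bayes factors are at least one, then an optimal Searcher strategy for the unordered game contains a backjumping search.

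\begin{theorem}\label{thm:jump}
There is a distribution on five locations, given by a pseudo-Bayesian tree with all Bayes factors greater than one, such that no optimal Searcher strategy for the unordered game contains a backjumping search.
\end{theorem}

\begin{proof}
The root has two children, a leaf $b$ and an internal node $A$. The children of $A$ are the pairs $\{a_1,a_2\}$ and $\{a_3,a_4\}$. A backjumping search has to visit $b$ first or second.

To begin with, give each $a_i$ weight $\frac12$, each pair weight $\frac43$, the node $A$ and the root weight $1$, and $b$ weight $\frac{10}{13}$. The two pairs and $b$ are then independent, and in each pair the set of successes is a uniformly random non-empty subset. The probability that $k$ given locations among the $a_i$ all succeed is at most $\frac69,\frac49,\frac29,\frac19$ for $k=1,2,3,4$. Equality holds except for two locations from the same pair.

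Let Hider choose each $a_i$ with probability $\frac29$ and $b$ with probability $\frac19$. A best response visits all five locations. If it visits $b$ in position $1,2,3,4$ or $5$, its payoff is at most
\[
\frac{350}{1053},\quad\frac{356}{1053},\quad\frac{360}{1053},\quad\frac{352}{1053},\quad\frac{348}{1053},
\]
respectively. So the best responses are exactly the complete searches that take one location from each pair and then $b$. Their uniform mixture rescues Hider with probability $\frac{40}{117}=\frac{360}{1053}$ at each of the five locations. Hence both strategies are optimal, and every optimal Searcher strategy visits $b$ third.

It remains to make all Bayes factors greater than one. Decrease the common weight of the pairs slightly, so that a pair fails completely with positive probability. Giving a node weight $w>1$ in place of $1$ multiplies the probability of every outcome below it by $w$, except for complete failure, which gets the remaining probability. So we can raise the weights of $A$ and of the root slightly and still have a distribution. Adjust the weight of $b$ so that the same uniform mixture again gives equal payoffs at $b$ and at the $a_i$. This is a non-degenerate linear equation, whose solution is close to $\frac{10}{13}$. By symmetry and the strict inequalities above, the best responses to Hider's strategy do not change. The same argument applies.
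\end{proof}

\textbf{At most two failures.}
The approximation in Theorem~\ref{thm:main} cannot be avoided, even for very simple distributions.

\begin{theorem}\label{thm:np}
It is NP-hard to compute the value of the unordered game for explicitly listed negatively associated distributions in which at most two searches fail. Unless $\mathrm P=\mathrm{NP}$, a $(1+\eps)$-solution of these games cannot be computed in time polynomial in the input size and $1/\eps$.
\end{theorem}

\begin{proof}
Let $G$ be a graph on $X$ with $m\geq1$ edges, and let $\mathrm{cut}(S)$ be the number of edges with exactly one end in $S$. The cost of an ordering of $X$ is the sum of $\mathrm{cut}(S)$ over its initial segments. Computing the minimum cost $L$ is the linear arrangement problem, which is NP-hard~\cite{GJS}.

Put $\kappa=1/(2n)$ and $\gamma=\kappa/(16nm^2)$. Let the set of failures be $\{x\}$ with probability $\kappa-\gamma\deg(x)\geq\kappa/2$, let it be any given edge with probability $2\gamma$, and let it be empty otherwise. Then
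\[
Pr(S)=1-\kappa|S|-\gamma\,\mathrm{cut}(S).
\]
To verify negative association it suffices to consider two events that are increasing in the set of failures, depend on disjoint sets of locations, and do not occur if nothing fails. Suppose that they contain $k$ and $l$ singletons. They can only occur together if the set of failures is the union of one singleton from each. This has probability at most $2\gamma kl\leq(k\kappa/2)(l\kappa/2)$, which is at most the product of the probabilities of the events.

By hiding uniformly, Hider ensures that
\[
V(X)\leq V^*:=1-\kappa(n+1)/2-\gamma L/n .
\]
We give Searcher two strategies. The first tosses a fair coin between an ordering of cost $L$ and its reverse, which has the same cost. Its payoff at $x$ is $V^*+\gamma e_x$ for numbers with $\sum_xe_x=0$ and $|e_x|\leq m$. The second puts $x$ last with probability $(1+e_x/m)/n$ and orders the other locations uniformly at random. The expected position of $x$ is then $(n+1)/2+e_x/(2m)$, so its payoff at $x$ is at least $V^*-\kappa e_x/(2m)-\gamma m$. Mix the two strategies with odds $1:2m\gamma/\kappa$. The terms with $e_x$ cancel, and we find
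\[
V(X)\geq V^*-\frac{2m^2\gamma^2}{\kappa}=V^*-\frac{\gamma}{8n}.
\]
Thus an estimate of $V(X)$ with error at most $\gamma/(4n)$ determines the integer $L$. A $(1+\eps)$-solution with $\eps=\gamma/(4n)$ provides such an estimate, and $1/\eps$ is polynomial in $n$.
\end{proof}

\section{Positively associated Search and Rescue}

We return to the storms of the introduction. Let $G$ be a graph and let $k\geq2$. Each vertex is calm with probability $1-1/k$, independently of the others. The locations are the edges of $G$, and the search of an edge succeeds if both ends are calm. We call the unordered game with this distribution a \emph{storm game}. It is a two-layer Bayesian network, and
\[
Pr(S)=(1-1/k)^{\,\text{number of vertices covered by }S}.
\]
The $\beta_x$ are non-decreasing functions of independent variables. So they are positively associated, i.e., any two non-decreasing functions of them have non-negative covariance~\cite{EPW}.

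Every SR game has a trivial $n$-solution: Searcher tries one uniformly random location and Hider picks a location with the smallest $p_x$. For storm games no constant or polylogarithmic factor is achievable, assuming the Exponential Time Hypothesis (ETH) that 3SAT cannot be decided in subexponential time. We use the following theorem of Manurangsi~\cite{manurangsi}. There is a constant $C_0>0$ such that, under ETH, no polynomial-time algorithm can distinguish the following two cases for a graph with $\nu$ vertices and an integer $k\leq\nu$:
\begin{enumerate}
\item[(i)] the graph has a clique on $k$ vertices;
\item[(ii)] any $k$ vertices span at most $\delta\binom k2$ edges, where $\delta=\nu^{-1/(\log\log\nu)^{C_0}}$.
\end{enumerate}

\begin{theorem}\label{thm:positive}
There is a constant $C$ such that, under ETH, no polynomial-time algorithm computes an $n^{1/(\log\log n)^C}$-solution of every storm game with a sufficiently large number $n$ of locations.
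\end{theorem}

\begin{proof}
Suppose that there is such an algorithm for $C=C_0+1$. Let $G,k$ be an instance of Manurangsi's problem with $\nu$ large. Let $X$ be the set of its $n$ edges, and put $K=\binom k2$ and $H_n=\sum_{j\leq n}1/j$. We may assume that $1\leq K\leq n$. Every non-empty $Y\subset X$ defines a storm game. Since $|Y|\leq\nu^2$, and games of bounded size can be solved exactly, we can compute an $\alpha$-solution of this game for
\[
\alpha=\frac1{88\,\delta H_n}.
\]
Let $v(Y)\leq V(Y)$ be the payoff that its Searcher strategy guarantees. Call $Y$ a \emph{witness} if $|Y|\,v(Y)>11\delta K$.

In case (ii) there is no witness. By averaging, any set of at most $jk$ vertices spans at most $\delta\binom{jk}2\leq2\delta j^2K$ edges. In any search, this bounds the number of steps after which the number of covered vertices lies in $((j-1)k,jk]$. The edges searched in these steps have payoff at most $e^{-(j-1)}$. So the payoffs of all edges add up to at most $2\delta K\sum_{j\geq1}j^2e^{-(j-1)}\leq11\delta K$. Hiding uniformly in $Y$ shows that $|Y|\,V(Y)\leq11\delta K$.

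In case (i) the following procedure finds a witness. Let $\mathcal P$ be the set of vectors in $[0,1]^X$ with sum $K$, and start from any $u\in\mathcal P$. There is a $j$ such that the $j$ largest entries of $u$ are all at least $K/(jH_n)$, for otherwise the sum would be less than $K$. Let $Y$ be the set of these $j$ edges and solve the game on $Y$. If $Y$ is a witness, stop. Otherwise let $y$ be Hider's strategy in the solution, replace $u$ by the Euclidean projection of $u-\tau y$ onto $\mathcal P$, where $\tau=1/(2nH_n)$, and repeat.

Let $u^*\in\mathcal P$ be the indicator of the edges of a $k$-clique. A search of the clique edges in $Y$ gives each of them payoff at least $(1-1/k)^k\geq\frac14$. So if $Y$ is not a witness, then
\[
\langle y,u^*\rangle\leq4\alpha v(Y)\leq\frac{44\alpha\delta K}j=\frac K{2jH_n},
\qquad\text{while}\qquad\langle y,u\rangle\geq\frac K{jH_n}.
\]
Hence $\langle y,u-u^*\rangle\geq\tau$. Since $|y|\leq1$ and projection onto $\mathcal P$ does not increase the distance to $u^*$, the step decreases $|u-u^*|^2$ by at least $\tau^2$. Initially this quantity is at most $n$. So a witness is found within $n/\tau^2+1$ steps. Running the procedure for that many steps distinguishes the two cases in polynomial time, which contradicts ETH.
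\end{proof}

The reduction uses Hider's strategy. It does not show that it is equally hard to estimate the value alone.

\section{Conclusion}

Negative association by itself is enough to solve the chained, multi-stage and unordered SR games to any fixed accuracy in polynomial time. No tree or other network structure is needed. The exact value is NP-hard, and backjumping need not occur in optimal play. Under positive association, and assuming ETH, not even a constant factor is possible for two-layer networks. So Lidbetter's depth-first solution depends on the tree as well as on the sign of the correlation.

Several questions remain. The degree of our polynomial grows very quickly as $\eps$ decreases, and a practical algorithm would be welcome. We do not know whether Theorem~\ref{thm:main} holds under the sole assumption that $Pr(A\cup B)\leq Pr(A)Pr(B)$ for disjoint sets. Finally, in the ordered game of~\cite{BF} Searcher may also move between incomparable elements of a poset. We have covered that game for unordered sets, total orders and ordinal sums of unordered sets, but not for arbitrary posets.

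\begin{thebibliography}{99}

\bibitem{agnetis} A.~Agnetis, P.~Detti, M.~Pranzo, and M.~S. Sodhi, \emph{Sequencing unreliable jobs on parallel machines}, J. Sched., 12 (2009), pp.~45--54.

\bibitem{BBL} J.~Borcea, P.~Br\"and\'en, and T.~M. Liggett, \emph{Negative dependence and the geometry of polynomials}, J. Amer. Math. Soc., 22 (2009), pp.~521--567.

\bibitem{BF} J.-T. Brethouwer and R.~Fokkink, \emph{Search and Rescue on a poset}, arXiv:2312.06622, 2023.

\bibitem{CD} S.~Chatterjee and A.~Dembo, \emph{Nonlinear large deviations}, Adv. Math., 299 (2016), pp.~396--450.

\bibitem{DR} D.~Dubhashi and D.~Ranjan, \emph{Balls and bins: a study in negative dependence}, Random Structures Algorithms, 13 (1998), pp.~99--124.

\bibitem{ER} P.~Erd\H{o}s and R.~Rado, \emph{Intersection theorems for systems of sets}, J. London Math. Soc., 35 (1960), pp.~85--90.

\bibitem{EPW} J.~D. Esary, F.~Proschan, and D.~W. Walkup, \emph{Association of random variables, with applications}, Ann. Math. Statist., 38 (1967), pp.~1466--1474.

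\bibitem{FK} A.~Frieze and R.~Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica, 19 (1999), pp.~175--220.

\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, \emph{Some simplified NP-complete graph problems}, Theoret. Comput. Sci., 1 (1976), pp.~237--267.

\bibitem{GK} N.~Garg and J.~K\"onemann, \emph{Faster and simpler algorithms for multicommodity flow and other fractional packing problems}, SIAM J. Comput., 37 (2007), pp.~630--652.

\bibitem{polymatroid} L.~Hellerstein and T.~Lidbetter, \emph{A game theoretic approach to a problem in polymatroid maximization}, arXiv:2104.10236, 2021.

\bibitem{HLP} L.~Hellerstein, T.~Lidbetter, and D.~Pirutinsky, \emph{Solving zero-sum games using best-response oracles with applications to search games}, Oper. Res., 67 (2019), pp.~731--743.

\bibitem{JP} K.~Joag-Dev and F.~Proschan, \emph{Negative association of random variables with applications}, Ann. Statist., 11 (1983), pp.~286--295.

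\bibitem{lidbetter} T.~Lidbetter, \emph{Search and rescue in the face of uncertain threats}, European J. Oper. Res., 285 (2020), pp.~1153--1160.

\bibitem{cycle} T.~Lidbetter and Y.~Xie, \emph{The search and rescue game on a cycle}, arXiv:2208.00482, 2022.

\bibitem{manurangsi} P.~Manurangsi, \emph{Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph}, in Proc. 49th ACM Symposium on Theory of Computing, 2017, pp.~954--961.

\bibitem{newman} C.~M. Newman, \emph{Asymptotic independence and limit theorems for positively and negatively dependent random variables}, in Inequalities in Statistics and Probability, IMS Lecture Notes Monogr. Ser., 5 (1984), pp.~127--140.

\bibitem{quiz} M.~Yao, T.~Lidbetter, and M.~Baykal-G\"ursoy, \emph{Quiz show games: searching with bimodal hiding}, arXiv:2607.12867, 2026.

\bibitem{young} N.~E. Young, \emph{Sequential and parallel algorithms for mixed packing and covering}, in Proc. 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp.~538--546.

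\end{thebibliography}
\end{document}
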